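# Fat-Shattering of Linear Functions with Unpenalized Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fat-shattering dimension of the norm-bounded linear functions on a ball of an inner-product space, enlarged by an $m$-dimensional space of unpenalized functions. Let $T$ be the inverse square of the normalized margin. We construct examples which shatter $\lfloor T+11m/9\rfloor$ points when $T\ge 16m/9$ and the ambient dimension is large enough, and we prove that no choice of functions shatters more than $T+1.232\,m$. The examples are exactly optimal when $m=1$ and, for every $m$, among spaces spanned by functions with disjoint supports. We also prove the bound $\pi T/2+m$ and show that the factor $\pi/2$ cannot be lowered uniformly in $m$.

---

The fat-shattering dimension of Kearns and Schapire [9] measures the capacity of a class of real functions at a scale $\gamma$, and Alon, Ben-David, Cesa-Bianchi and Haussler [1] show that it governs uniform convergence. For the functions $\phi\cdot x$ with $|\phi|\le R_2$, on a ball of radius $R_1$, Bartlett and Shawe-Taylor [5] bound it by
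$$T=\frac{R_1^2R_2^2}{\gamma^2}.$$
Hush and Scovel [7] compute it exactly when a free constant is added. They deduce the bound $T+5/4$ and point out that $T+1$ is false, so that one free parameter can be worth more than one point. For the constant term this effect fades. By their formula the excess over $T$ is largest, namely $11/9$, for three points, and its upper limit as $\gamma\to0$ is $1$.

Smoothing splines [15] and semiparametric support vector machines [14] leave a whole $m$-dimensional space $V$ of functions unpenalized. They use the class $\mathscr F_V$ of functions $\phi\cdot x+v(x)$ with $|\phi|\le R_2$ and $v\in V$. The best bound we know for this class is that of Sabato, Srebro and Tishby [13, Theorem 4.2]. They treat linear functions on a set which is bounded in all but $m$ directions. If large multiples of a basis of $V$ are appended as coordinates, their theorem gives
$$\mathrm{fat}_{\mathscr F_V}(\gamma)\le \tfrac32\,(T+m+1).$$
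Here we determine the worst-case cost of an unpenalized parameter to within one per cent. In an infinite-dimensional space, and for $T\ge16m/9$, we obtain
$$\Big\lfloor T+\frac{11}{9}\,m\Big\rfloor\le\max_{\dim V=m}\mathrm{fat}_{\mathscr F_V}(\gamma)\le T+1.232\,m .$$
The lower bound is exact when $m=1$. For $m\ge2$ we prove that it is exact among spaces spanned by functions with disjoint supports, but we do not close the gap for general $V$.

The examples are assembled from the triangle in [7]. The upper bounds reduce to finding a long signed sum of a family of vectors. For unit vectors this problem is studied by Ambrus and Nietert [2], and sharp results are due to Pinasco [11] and to Jiang, Lim and Parvatikar [8]. Our vectors have unequal lengths and are constrained only by being dual to a family of unit vectors. We use two known ways of choosing signs: a theorem of Ball and Prodromou [4], and the Gaussian rounding of Grothendieck and Nesterov [10, 12]. The main new step is to estimate both through the distance between the two dual families, on which they depend in opposite ways. The exact result for $m=1$ requires in addition a strengthening of the rank-one case of the first method.

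**Definition.** Let $\mathscr F$ be a class of real functions on a set $X$ and let $\gamma>0$. Points $x_1,\dots,x_k\in X$ are *$\gamma$-shattered* by $\mathscr F$ if there are thresholds $t_1,\dots,t_k$ such that for each $b\in\{-1,1\}^k$ some $f_b\in\mathscr F$ satisfies $b_i(f_b(x_i)-t_i)\ge\gamma$ for all $i$. The largest such $k$ is $\mathrm{fat}_{\mathscr F}(\gamma)$. Requiring equal thresholds gives the *level* fat-shattering dimension.

The support of a function is the set on which it is nonzero. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm of a vector, and $\|\cdot\|$ for the Frobenius norm of a matrix.

**Theorem 1.** *Let $X$ be the closed ball of radius $R_1$ in a real inner-product space $H$ of dimension $n\le\infty$. For a linear space $V$ of real functions on $X$, let $\mathscr F_V$ consist of the functions $\phi\cdot x+v(x)$ with $|\phi|\le R_2$ and $v\in V$. Let $m\ge1$, and put*
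$$T=\frac{R_1^2R_2^2}{\gamma^2},\qquad c_0=\frac{8\pi-13}{6\pi-9}=1.2318\ldots$$

*(a) If $n\ge2m$, there is an $m$-dimensional space $V$, independent of $\gamma$ and spanned by functions with disjoint supports, such that*
$$\mathrm{fat}_{\mathscr F_V}(\gamma)=\min\Big(\Big\lfloor T+\frac{11}{9}m\Big\rfloor,\ n+m\Big)\qquad\text{whenever } T\ge\frac{16}{9}m .$$

*(b) Every $m$-dimensional space $V$ satisfies*
$$\mathrm{fat}_{\mathscr F_V}(\gamma)\le\min\Big(T+c_0m,\ \frac\pi2T+m,\ n+m\Big).$$

*(c) If $V$ is spanned by $m$ functions with disjoint supports, then*
$$\mathrm{fat}_{\mathscr F_V}(\gamma)\le T+\frac{11}{9}m .$$
*With $m=1$ this applies to every one-dimensional $V$.*

*(d) There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$, and let $d$ be an integer with $1\le d\le n$ and $d+1\le(1-\varepsilon)\pi T/2$. If $m\ge Cd/\varepsilon^2$, then some $m$-dimensional $V$ satisfies $\mathrm{fat}_{\mathscr F_V}(\gamma)\ge d+m$.*

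*All four statements also hold for level fat-shattering.*

**Proof.** By rescaling we may take $R_1=R_2=1$, so that $T=\gamma^{-2}$. We begin with the usual dual description of shattering; see [3] for general convex symmetric classes. It also proves the last sentence of the theorem.

**Lemma 1.** *Let $x_1,\dots,x_k\in X$ and let*
$$E=\Big\{a\in\mathbb R^k:\ \sum_i a_iv(x_i)=0\ \text{ for all } v\in V\Big\}.$$
*The points are $\gamma$-shattered by $\mathscr F_V$ if and only if*
$$\gamma\|a\|_1\le\Big|\sum_i a_ix_i\Big|\qquad\text{for all } a\in E. \tag{1}$$
*In that case all thresholds may be taken to be zero.*

**Proof.** Suppose the points are shattered. Given $a\in E$, choose $b$ with $b_ia_i=|a_i|$. The $V$-parts of $f_b$ and $f_{-b}$ are annihilated by $a$, so
$$2\gamma\|a\|_1\le\sum_i a_i\big(f_b(x_i)-f_{-b}(x_i)\big)=(\phi_b-\phi_{-b})\cdot\sum_i a_ix_i\le2\Big|\sum_i a_ix_i\Big|.$$

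Conversely, assume (1) and fix $b$. The rule $\sum a_ix_i\mapsto\gamma\sum a_ib_i$, for $a\in E$, defines a functional of norm at most $1$ on a finite-dimensional subspace of $H$. Represent it by $\phi$ with $|\phi|\le1$. The vector $(\gamma b_i-\phi\cdot x_i)_i$ is orthogonal to $E$, so it equals $(v(x_i))_i$ for some $v\in V$. Thus $\phi\cdot x_i+v(x_i)=\gamma b_i$ for all $i$. □

We first construct the example in (a). Take orthonormal vectors $e_1,e_2,\dots$ in $H$. For $j\le m$, let $v_j$ be the indicator of the nonzero points of $X$ in the plane spanned by $e_{2j-1}$ and $e_{2j}$. Let $V$ be the span of the $v_j$.

For $3m\le k\le n+m$, choose three unit vectors at mutual angles $2\pi/3$ in each plane, together with the $k-3m$ vectors $e_{2m+1},\dots,e_{k-m}$. A vector $a$ lies in $E$ exactly when it sums to zero on each triple. On such a triple,
$$\Big|\sum a_ix_i\Big|^2=\frac32\sum a_i^2\ge\frac94\max a_i^2=\frac9{16}\Big(\sum|a_i|\Big)^2 .$$
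The planes and the remaining vectors are mutually orthogonal, so the Cauchy–Schwarz inequality gives
$$\|a\|_1^2\le\Big(\frac{16}{9}m+k-3m\Big)\Big|\sum_{i=1}^k a_ix_i\Big|^2,\qquad a\in E .$$
By Lemma 1 the points are $\gamma$-shattered when $k\le T+11m/9$. Under the hypotheses of (a) the stated value is at least $3m$, so it is a lower bound. The matching upper bound will follow from (b) and (c).

For the upper bounds, suppose that $\dim V=m$ and that $k$ points are $\gamma$-shattered. We may assume $d=k-m\ge1$. Choose a $d$-dimensional subspace of $E$. By (1), the map $a\mapsto\sum a_ix_i$ takes it bijectively onto a subspace $L$ of $H$. In particular $k\le n+m$.

Identify $L$ with $\mathbb R^d$ and write the inverse map as $z\mapsto(y_i\cdot z)_i$. If $u_i$ is the orthogonal projection of $x_i$ onto $L$, then
$$\sum_i u_iy_i^{\mathsf T}=I_d,\qquad \sum_i|y_i\cdot z|\le\frac{|z|}{\gamma}\quad(z\in\mathbb R^d).$$
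Since $|u_i|\le1$, both relations survive when $(u_i,y_i)$ is replaced by $(u_i/|u_i|,\,|u_i|y_i)$. When $u_i=0$ we use an arbitrary unit vector and the zero vector instead.

Call two $d\times k$ matrices $U,Y$ a *dual pair* if $UY^{\mathsf T}=I_d$ and the columns of $U$ are unit vectors. We denote their columns by $u_i$ and $y_i$. We have found a dual pair with
$$M(Y):=\max_{b\in\{-1,1\}^k}|Yb|^2\le T. \tag{2}$$
It remains to bound $M(Y)$ from below.

For a symmetric matrix $A$ with zero diagonal, put $\mu(A)=\max_b b^{\mathsf T}Ab$, the maximum being over sign vectors. The form $\xi^{\mathsf T}A\xi$ is affine in each coordinate, so $\mu(A)$ is also its maximum on $[-1,1]^k$. When $A$ is the off-diagonal part of $Y^{\mathsf T}Y$,
$$M(Y)=\|Y\|^2+\mu(A). \tag{3}$$

The next lemma is the theorem of Ball and Prodromou [4] applied to the positive eigenspace of $A$. For $k$ unit vectors in $\mathbb R^d$ it gives a signed sum of squared length at least $2k-d$; compare [8, 11]. We claim no novelty for it, and include a short proof.

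**Lemma 2.** *Let $A$ be symmetric with zero diagonal. Then $\mu(A)$ is at least the sum of the positive eigenvalues of $A$. Consequently $\mu(A)\ge-\operatorname{tr}(AQ)$ whenever $0\preceq Q\preceq I$.*

**Proof.** Let $\lambda_1\ge\dots\ge\lambda_p$ be the positive eigenvalues, and let $E_j$ be the span of orthonormal eigenvectors for the first $j$ of them. We construct a martingale $\xi_0=0,\xi_1,\dots,\xi_p$ such that $\xi_j\in E_j\cap[-1,1]^k$ and at least $j$ coordinates of $\xi_j$ equal $\pm1$.

If $\xi_{j-1}$ already has $j$ such coordinates, let $\xi_j=\xi_{j-1}$. Otherwise it has exactly $j-1$, and some nonzero $h\in E_j$ vanishes on them. The line $\xi_{j-1}+\mathbb Rh$ meets the cube in a segment with $\xi_{j-1}$ in its interior. Let $\xi_j$ be a random endpoint, with probabilities chosen to give mean $\xi_{j-1}$.

The increments $\Delta_j=\xi_j-\xi_{j-1}$ lie in $E_j$. With $\lambda_{p+1}=0$, the martingale property and summation by parts give
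$$\mu(A)\ge\mathbb E\,\xi_p^{\mathsf T}A\xi_p\ge\sum_j\lambda_j\,\mathbb E|\Delta_j|^2=\sum_j(\lambda_j-\lambda_{j+1})\,\mathbb E|\xi_j|^2\ge\sum_j\lambda_j .$$
Since $\operatorname{tr}A=0$, the last sum equals the sum of the absolute values of the negative eigenvalues, which is at least $-\operatorname{tr}(AQ)$. □

The following estimate is the main step towards (b).

**Lemma 3.** *Let $U,Y$ be a dual pair with $k=d+m$, and put $\zeta=\|U-Y\|^2$. Then*
$$M(Y)\ge d-\frac m9-\frac\zeta3 \tag{4}$$
*and*
$$M(Y)\ge d-\Big(1-\frac2\pi\Big)(m-\zeta)\ge\frac2\pi d. \tag{5}$$

**Proof.** Since $\|U\|^2=k$ and $\sum u_i\cdot y_i=d$, we have
$$\|Y\|^2=d-m+\zeta. \tag{6}$$

Let $P=U^{\mathsf T}(UU^{\mathsf T})^{-1}U$ and $Q=I-P$. Thus $Q$ is the orthogonal projection onto $\ker U$, and its diagonal entries $q_i\ge0$ sum to $m$. Let $z_i'$ be the columns of $(U-Y)P$, and let $z_i''$ be the columns of $(U-Y)Q=-YQ$. Then $u_i-y_i=z_i'+z_i''$ and
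$$\sum_i z_i'\cdot z_i''=0,\qquad \zeta=\sum_i|z_i'|^2+\sum_i|z_i''|^2 .$$

From $YU^{\mathsf T}=I_d$ we get $U^{\mathsf T}YP=P$. Together with $UP=U$ this gives $u_i\cdot z_i'=1-P_{ii}=q_i$, and hence $|z_i'|^2=q_i^2+|z_i'-q_iu_i|^2$. It follows that
$$
\begin{aligned}
\sum_i q_i\,u_i\cdot(u_i-y_i)&=\sum_i q_i^2-\sum_i(z_i'-q_iu_i)\cdot z_i''\\
&\le\sum_i q_i^2+\sum_i|z_i'-q_iu_i|^2+\frac14\sum_i|z_i''|^2\\
&=\sum_i|z_i'|^2+\frac14\sum_i|z_i''|^2 .
\end{aligned}
\tag{7}
$$

Expanding $|y_i-\frac23u_i|^2\ge0$ gives
$$|y_i|^2\ge\frac89-\frac43\,u_i\cdot(u_i-y_i).$$
Let $A$ be the off-diagonal part of $Y^{\mathsf T}Y$. By Lemma 2 and (7),
$$
\begin{aligned}
\mu(A)&\ge\sum_i q_i|y_i|^2-\|YQ\|^2\\
&\ge\frac89m-\frac43\Big(\sum_i|z_i'|^2+\frac14\sum_i|z_i''|^2\Big)-\sum_i|z_i''|^2
=\frac89m-\frac43\zeta .
\end{aligned}
$$
With (3) and (6), this proves (4).

For (5), omit the indices with $y_i=0$, and put $\hat y_i=y_i/|y_i|$ and $\rho_{ij}=\hat y_i\cdot\hat y_j$. Let $b_i=\operatorname{sign}(g\cdot y_i)$, where $g$ is a standard Gaussian vector. Then $\mathbb E\,b_ib_j=\frac2\pi\arcsin\rho_{ij}$. Since $\rho\arcsin\rho\ge\rho^2$,
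$$M(Y)\ge\|Y\|^2+\frac2\pi\sum_{i\ne j}|y_i||y_j|\rho_{ij}^2=\Big(1-\frac2\pi\Big)\|Y\|^2+\frac2\pi\|S\|^2,$$
where $S=\sum|y_i|\,\hat y_i\hat y_i^{\mathsf T}$. Now $\operatorname{tr}S=\sum|y_i|\ge\sum u_i\cdot y_i=d$, so $\|S\|^2\ge(\operatorname{tr}S)^2/d\ge d$. Both inequalities in (5) follow from (6). □

Put $\kappa=1-2/\pi$. Adding $3\kappa$ times (4) to the first inequality of (5) eliminates $\zeta$ and gives
$$M(Y)\ge d-\frac{4\kappa}{3(3\kappa+1)}\,m=d-(c_0-1)m .$$
By (2), $k=d+m\le T+c_0m$. The second inequality of (5) gives $k\le\pi T/2+m$. This proves (b).

For (c) we need more than Lemma 2. That lemma shows that $\mu(A)\ge-w^{\mathsf T}Aw$ for $w$ in the unit ball, and we now extend this to certain longer vectors. For $w\in\mathbb R^k$ put
$$r_i=\frac{w_i^2}{1+w_i^2},\qquad F(w)=\sum_i r_i+\frac13\big(\text{sum of the three largest } r_i\big).$$
Missing coordinates are read as zero.

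**Lemma 4.** *If $A$ is symmetric with zero diagonal and $F(w)\le1$, then $\mu(A)\ge-w^{\mathsf T}Aw$.*

**Proof.** We use induction on $k$, the case $k=1$ being trivial. The set $\Omega=\{F\le1\}$ is compact, because $r_i\le3/4$ on it. It is also closed under decreasing any $|w_i|$.

Let $w$ maximize $-w^{\mathsf T}Aw$ on $\Omega$, with value $\nu$, and suppose that $\mu(A)<\nu$. After permuting coordinates and changing their signs we may assume $w_1\ge\dots\ge w_k\ge0$. If $w_k=0$, the induction hypothesis for a principal submatrix gives a contradiction. Hence all $w_i$ are positive.

*First suppose $r_1\le1/4$.* We have
$$\sum_{i>3}r_i\le\frac13\sum_{i\le3}(1-4r_i),$$
and each term on the right is nonnegative. Since $w_i^2=r_i(1+w_i^2)$,
$$\sum_{i>3}w_i^2\le(1+w_3^2)\sum_{i>3}r_i\le\frac13\sum_{i\le3}(1+w_i^2)(1-4r_i)=1-\sum_{i\le3}w_i^2 .$$
Thus $|w|\le1$, and Lemma 2 with $Q=ww^{\mathsf T}$ gives a contradiction.

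*Now suppose $r_1>1/4$.* Put $g=-Aw$. The partial derivative of $-w^{\mathsf T}Aw$ with respect to $r_j$ is
$$\lambda_j=\frac{g_jw_j}{r_j(1-r_j)} .$$
It is nonnegative, since $r_j$ can be decreased within $\Omega$.

We have $r_4\le1/4<r_1$, so $r_1$ remains among the three largest values under small perturbations. Near $w$, therefore, $F$ is $\frac43r_1$ plus a function of $r_2,\dots,r_k$ which is homogeneous of degree one. The value of that function at $w$ is at most $\frac43(\frac34-r_1)$. So, for small $\delta>0$, we stay in $\Omega$ if we multiply $r_2,\dots,r_k$ by $1+\delta$ and decrease $r_1$ by $\delta(\frac34-r_1)$. Maximality gives
$$\sum_{j\ge2}r_j\lambda_j\le\Big(\frac34-r_1\Big)\lambda_1. \tag{8}$$

Fix $j\ge2$. Substituting $\xi_j=-\xi_1$ turns $\xi^{\mathsf T}A\xi$ into
$$\xi'^{\mathsf T}A'\xi'-2A_{1j}\xi_1^2,$$
where $\xi'$ omits the $j$th coordinate and $A'$ is symmetric with zero diagonal. Hence $\mu(A)\ge\mu(A')-2A_{1j}$.

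Apply the induction hypothesis to $A'$ and to $w$ with its $j$th coordinate omitted. Under the substitution this vector corresponds to $w-(w_1+w_j)e_j$, where $e_j$ is the $j$th coordinate vector. We obtain
$$\mu(A)\ge\nu-2(w_1+w_j)g_j-2A_{1j}(1+w_1^2).$$
Since $\mu(A)<\nu$, it follows that
$$-A_{1j}(1+w_1^2)<(w_1+w_j)g_j .$$
Multiply by $w_j/w_1$ and sum over $j\ge2$. As $g_1=-\sum_{j\ge2}A_{1j}w_j$, the result is
$$(1-r_1)\lambda_1<\sum_{j\ge2}r_j\lambda_j\,(1-r_j)\Big(1+\frac{w_j}{w_1}\Big). \tag{9}$$

Write $w_j=\tan\alpha_j$ with $0<\alpha_j<\pi/2$, and put $s=\sin\alpha_1=\sqrt{r_1}$. Then
$$(1-r_j)\Big(1+\frac{w_j}{w_1}\Big)=\frac{1+\cos2\alpha_j+\cot\alpha_1\sin2\alpha_j}{2}\le\frac{1+s}{2s}.$$
Combining this with (8) and (9) gives
$$(1-s^2)\lambda_1<\frac{1+s}{2s}\Big(\frac34-s^2\Big)\lambda_1 .$$
This forces $\lambda_1>0$ and $(s-\frac12)(s-\frac32)>0$, which is impossible because $\frac12<s<1$. □

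**Lemma 5.** *Every dual pair with $k=d+1$ satisfies $M(Y)\ge k-11/9$.*

**Proof.** If $k=2$, then $M(Y)=(|y_1|+|y_2|)^2\ge1$. So let $k\ge3$.

The kernel of $Y$ is a line, along which $F$ varies continuously from $0$ to a limit of at least $4/3$. Choose $w\in\ker Y$ with $F(w)=1$, and order the indices so that $r_1\ge r_2\ge\cdots$. With $\tau=\sum_{i>3}r_i$ we then have $r_1+r_2+r_3=\frac34(1-\tau)$.

For the off-diagonal part $A$ of $Y^{\mathsf T}Y$ we have $-w^{\mathsf T}Aw=\sum w_i^2|y_i|^2$. Lemma 4 and (3) give
$$M(Y)\ge\sum_i\frac{|y_i|^2}{1-r_i}. \tag{10}$$

Let $\omega_i=8/9$ for $i\le3$ and $\omega_i=1$ for $i>3$. Put $\beta_i=\omega_i^2(1-r_i)$ and
$$\theta=\sum_i\beta_iw_i^2=\sum_i\omega_i^2r_i=\frac{16+11\tau}{27}.$$
Define $p_i=\beta_iw_i/\theta$, so that $p\cdot w=1$, and let $u_i'=u_i-w_iUp$. Then
$$\sum_i\beta_i|u_i'|^2=\sum_i\beta_i-\theta|Up|^2\le\sum_i\omega_i^2-\theta. \tag{11}$$

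The matrix $I-Y^{\mathsf T}U$ annihilates the range of $Y^{\mathsf T}$, which is $w^\perp$. It therefore equals $hw^{\mathsf T}$ for some vector $h$. Consequently $y_i\cdot u_i=1-h_iw_i$ and $y_i\cdot Up=p_i-h_i$, so that
$$y_i\cdot u_i'=1-w_ip_i=1-\frac{\omega_i^2r_i}{\theta}. \tag{12}$$

Insert in (10) the elementary inequality
$$\frac{|y_i|^2}{1-r_i}\ge2\omega_i\,y_i\cdot u_i'-\beta_i|u_i'|^2 .$$
We have $\sum(2\omega_i-\omega_i^2)=k-\frac1{27}$ and $\sum\omega_i^3r_i=\frac89\theta+\frac19\tau$. Using (11), (12) and $\theta\ge16/27$, we conclude that
$$M(Y)\ge k-\frac1{27}-\frac{16}9-\frac{2\tau}{9\theta}+\theta\ge k-\frac{11}9+\Big(\frac{11}{27}-\frac38\Big)\tau\ge k-\frac{11}9. \qquad\square$$

Lemma 5 and (2) prove (c) for $m=1$. Now let $V$ be spanned by nonzero functions $v_1,\dots,v_m$ with disjoint supports. Divide a $\gamma$-shattered set of $k$ points into $m$ cells according to these supports, placing points outside every support in the first cell.

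Suppose the $j$th cell has $k_j\ge2$ points. Let $\gamma_j\ge\gamma$ be the minimum of $|\sum a_ix_i|/\|a\|_1$ over the nonzero $a\in E$ supported on that cell. By Lemma 1 the cell is $\gamma_j$-shattered with $v_j$ as the only unpenalized function. Hence $k_j\le\gamma_j^{-2}+11/9$.

Scale a minimizer $a^{(j)}$ so that
$$\|a^{(j)}\|_1=\Big|\sum_i a_i^{(j)}x_i\Big|^2=\gamma_j^{-2},$$
and let $N$ be the sum of these numbers over the cells with $k_j\ge2$. Averaging over signs shows that some $a=\sum_j\pm a^{(j)}$ has $|\sum a_ix_i|^2\le N$, while $\|a\|_1=N$. By (1), $N\le T$. Each remaining cell has at most one point, so $k\le T+11m/9$. This proves (c), and with it (a).

It remains to prove (d). We use a finite version of Grothendieck's example for the constant $\pi/2$; see [12]. By Gordon's estimate for almost Euclidean subspaces of $\ell_1^k$ [6], there is an absolute constant $C$ such that, for every $k\ge Cd/\varepsilon^2$, some $y_1,\dots,y_k\in\mathbb R^d$ satisfy
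$$\Big(1-\frac\varepsilon2\Big)|z|\le\sum_i|y_i\cdot z|\le|z|,\qquad z\in\mathbb R^d. \tag{13}$$
Take $k=d+m$, and let $Y$ have columns $y_i$. For a standard Gaussian vector $g$ in $\mathbb R^d$, put
$$\eta=\Big(1-\frac\varepsilon2\Big)\sqrt{\frac\pi2}\;\frac{\mathbb E|g|}{d}.$$
The standard bound $\mathbb E|g|\ge d/\sqrt{d+1}$ and the hypothesis on $d$ give $\eta>\gamma$.

For every $d\times d$ matrix $B$, (13) implies
$$\sum_i|By_i|=\sqrt{\frac\pi2}\;\mathbb E\sum_i|y_i\cdot B^{\mathsf T}g|\ge\Big(1-\frac\varepsilon2\Big)\sqrt{\frac\pi2}\;\mathbb E\,\frac{g\cdot B^{\mathsf T}g}{|g|}=\eta\operatorname{tr}B .$$
The left side is the support function of the compact convex set $\{\sum x_iy_i^{\mathsf T}:|x_i|\le1\}$. Hence there are points $x_i$ in the unit ball of $\mathbb R^d\subset H$ with $\sum x_iy_i^{\mathsf T}=\eta I_d$. For $a=Y^{\mathsf T}z$ they satisfy
$$\Big|\sum_i a_ix_i\Big|=\eta|z|\ge\eta\|a\|_1 .$$

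Make the points distinct by moving each of them within the ball by at most $\eta-\gamma$. The inequality in (1) still holds on the range of $Y^{\mathsf T}$. Let $V$ consist of the functions which vanish off these points and whose vectors of values lie in $\ker Y$. Then $\dim V=m$ and $E$ is the range of $Y^{\mathsf T}$, so the $k$ points are $\gamma$-shattered by Lemma 1. Theorem 1 is proved. □

For a single unpenalized function, the theorem determines the extremal shattering function at every scale.

**Corollary 1.** *In the setting of Theorem 1, let $n\ge2$. Then*
$$\max_{\dim V=1}\mathrm{fat}_{\mathscr F_V}(\gamma)=
\begin{cases}
1,&T<1,\\[2pt]
\min\big(\lfloor T+\tfrac{11}{9}\rfloor,\ n+1\big),&T\ge1,
\end{cases}$$
*and one space $V$ attains the maximum for all $\gamma$. For $3\le k\le n+1$, the largest margin at which $k$ points can be shattered with one unpenalized function is*
$$\frac{R_1R_2}{\sqrt{k-11/9}} .$$

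**Proof.** Take $R_1=R_2=1$. If $T<1$, then (1) forces $E=\{0\}$, so at most one point is shattered. The other upper bounds are (b) and (c).

Let $V$ be the space constructed for (a) with $m=1$. It shatters the point $e_1$ at every scale. By Lemma 1 it shatters the two points $\pm e_1$ when $T\ge1$, which gives the stated value for $1\le T<16/9$. Part (a) covers $T\ge16/9$. Solving $k\le T+11/9$ for $\gamma$ gives the last assertion. □

With a free constant, shattering $k$ points requires $T\ge k-1$ for even $k$, and $T\ge k-1-1/k+1/k^2$ for odd $k$ [7]. Corollary 1 therefore shows that the constant is an extremal choice for three points, but not for any $k$ with $4\le k\le n+1$.

The proof of (b) never uses that the vectors $x_i$ are distinct. It thus applies to linear functions on sets bounded in all but $m$ directions, and improves the bound of [13] to $T+c_0m$ in its original setting.

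Finally, $c_0-11/9<1/100$. When $n=\infty$, $T\ge16m/9$ and $m\le100$, Theorem 1 therefore determines the largest possible fat-shattering dimension to within one point. Inequality (4) already gives the constant $11/9$ when $\zeta\le m/3$, and (5) gives it when $\zeta\ge0.39\,m$. We conjecture that (c) holds for every $m$-dimensional $V$, but for $m\ge2$ we have no proof in the range between these values.
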